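# THE OVERFITTING PROCESS OF ADABOOST IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study AdaBoost after $\tau n^2$ rounds on $n$ observations, when the predictor is one-dimensional with a density, the log odds are continuous and the base hypotheses are stumps split at midpoints. We show that the fit is locally close to a total variation penalized fit, whose penalty lies in an interval determined by $\tau$. This gives lower and upper bounds on the limiting prediction error in terms of reflected random walks. Unless the labels are fair coin tosses, a divergent stopping time is consistent exactly when it is $o(n^2)$. The nearest neighbor error is reached at a finite $\tau$. For small $\tau$ the limiting excess error is $\exp\{-\Theta(\tau^{-1/4})\}$ if the log odds stay away from zero, and is of order $\sqrt\tau$ if they have a bounded density that is positive and continuous at zero. The results extend to trees with $D$ splits and learning rate $\nu\le1$, provided $\nu D<2$. As $\nu\to0$ with $\nu\tau$ fixed, the interval of penalties shrinks to a point and the error bounds become staircases.

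*Key words and phrases.* AdaBoost, consistency, overfitting, prediction error, reflected random walk, taut string.

## 1. Introduction

Jiang (2004) proved that AdaBoost is process consistent: under regularity conditions, the prediction error at some time $t_n$ approaches the Bayes error as the sample size $n$ grows. At $t=\infty$, on the other hand, the prediction can be inconsistent [Jiang (2002)]. The proof of process consistency compares the sample algorithm with its population version at each fixed time, and it leaves open how fast $t_n$ may grow [Jiang (2004), Remark 4]. Explicit stopping times were later given by Zhang and Yu (2005) for restricted step sizes, and by Bartlett and Traskin (2007) for the original algorithm. The latter authors allow $t_n=n^{1-\varepsilon}$. They point to the gap between this range and the order $n^2\log n$, at which the sample is known to be interpolated in basic examples.

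These results concern the two ends of the process. When does the prediction error leave the Bayes error? How quickly does it rise? What function is AdaBoost computing while this happens? We address these questions under Jiang's conditions, for a one-dimensional predictor and small trees split at midpoints. Overfitting takes place on the time scale $n^2$. On this scale the right object of comparison is the minimizer of the exponential cost under a total variation penalty, or *taut string* [Mammen and van de Geer (1997), Davies and Kovac (2001) and Dümbgen and Kovac (2009)]. The comparison bounds the limiting prediction error from below and above at every time $\tau n^2$. It thus shows how far the stopping time in Jiang's theorem can be pushed, and what is lost by going further.

The closest earlier work relates boosting to $\ell_1$ penalization. Rosset, Zhu and Hastie (2004) and Hastie, Taylor, Tibshirani and Walther (2007) show that boosting with *infinitesimal* steps on a *fixed* sample follows the penalized path when that path is monotone. The second paper covers step functions of one variable under squared error. Here the sample size grows while the learning rate stays fixed, and the full line search of AdaBoost is included. A single round then changes the weighted correlations by as much as their own size, so it cannot be treated as infinitesimal. Precise asymptotics of another kind, for the maximum margin limit in high dimensions, are given by Liang and Sur (2022).

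Our proof is an accounting of the training cost. The taut strings give the largest decrease in cost that a given amount of total variation can buy. An inequality between consecutive rounds shows that AdaBoost achieves asymptotically at least this decrease. All the inequalities involved must therefore be nearly tight, and this locates both the fit and the time.

## 2. Notation and main results

Let $(X_i,Z_i)_1^n$ and $(X,Z)$ be i.i.d. in $[0,1]\times\{\pm1\}$. Put $p(x)=P(Z=1\mid X=x)$, $q=1-p$ and $F_{\rm B}=\frac12\log(p/q)$, and let $L^*$ be the Bayes error. We assume the following throughout. The first two conditions are those of Jiang (2004).

(Ia) (Predictor). $X$ has a density.

(Ib) (Log odds). $F_{\rm B}$ is continuous on $[0,1]$. Hence $\eta\le p\le1-\eta$ for some $\eta>0$.

(II) (Trees and learning rate). The base hypotheses are the $\pm1$ trees with at most $D$ splits, each placed midway between adjacent design points. The integer $D\ge1$ and the learning rate $\nu\in(0,1]$ are fixed, and
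$$\beta:=1-\nu D/2>0.$$

Unmodified AdaBoost with stumps is the case $\nu=D=1$, $\beta=1/2$.

Let $z_1,\dots,z_n$ be the labels in increasing order of the predictor. A vector $F\in\mathbb R^n$ is identified with the function on $[0,1]$ that copies its value at the nearest design point. The base class becomes the set $H$ of sign vectors with at most $D$ sign changes. Define
$$r_i(F)=z_ie^{-z_iF_i},\qquad W(F)=\sum_i|r_i(F)|,\qquad V(F)=\frac12\sum_i|F_{i+1}-F_i|.$$
With $n$ suppressed from the notation, the algorithm is as follows.

1. Start from $F^0=0$.
2. For $s=0,1,\dots$, put $r^s=r(F^s)$ and $W_s=W(F^s)$. Choose $h_s\in H$ attaining $\Delta_s=\max_{h\in H}\langle r^s,h\rangle$, and set
$$\alpha_s=\nu\operatorname{artanh}(\Delta_s/W_s),\qquad F^{s+1}=F^s+\alpha_sh_s.$$

Ties may be broken by any measurable rule. We disregard the event that the labels have at most $D$ sign changes, whose probability tends to 0. The prediction error is $PE_n(t)=P[Z\ne\operatorname{sgn}F^t(X)]$.

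For $u>0$, the *taut string* $f^u$ is the unique minimizer of $W+uV$. If the labels are i.i.d. with a constant parameter $p$, the taut strings on $\{-k,\dots,k\}$ converge to a stationary sequence $(f_i)$ as $k\to\infty$. Define
$$Y(p,u)=f_0,\qquad \ell(p,u)=Ee^{-z_0f_0},\qquad v(p,u)=\tfrac12E|f_1-f_0|,$$
and $\ell(p,\infty)=\sigma(p)=2\sqrt{pq}$. Put $\ell(u)=E\ell(p(X),u)$, $v(u)=Ev(p(X),u)$ and
$$g(u)=\frac{\ell(u)}u,\qquad T(u)=\int_u^\infty g(y)\,\{-dv(y)\}.$$
Section 2.1 justifies these definitions and shows that $T$ is a continuous decreasing bijection of $(0,\infty)$. It converts penalties into times. For $\theta>0$ let
$$J=[u_-,u_+],\qquad u_-=\beta\,T^{-1}(\theta/\beta^2),\qquad u_+=\beta^{-1}T^{-1}(\theta).$$
Finally, let
$$a^-(p,u)=P[(2p-1)Y(p,u)<0],\qquad a^+(p,u)=P[(2p-1)Y(p,u)\le0],$$
$$R^-(\theta)=E\Big\{|2p(X)-1|\min_{u\in J}a^-(p(X),u)\Big\},\qquad R^+(\theta)=E\Big\{|2p(X)-1|\max_{u\in J}a^+(p(X),u)\Big\}.$$

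**THEOREM 1 (The overfitting process).** *Suppose that* (Ia)–(II) *hold and $\nu D^2t_n/n^2\to\theta\in(0,\infty)$.*

(a) *There are data-dependent step functions $u_n:[0,1]\to J$, with $O(\log^5n)$ steps, such that $F^{t_n}(X)-f^{u_n(X)}(X)\to0$ in probability.*

(b) *The prediction error satisfies*
$$L^*+R^-(\theta)\le\liminf_nPE_n(t_n)\le\limsup_nPE_n(t_n)\le L^*+R^+(\theta).$$

**COROLLARY 1 (Range of consistency).** *Suppose that* (Ia)–(II) *hold, $P[p(X)\neq1/2]>0$ and $t_n\to\infty$. Then $PE_n(t_n)\to L^*$ if and only if $t_n=o(n^2)$.*

**COROLLARY 2 (The staircase).** *In the setting of Theorem 1:*

(a) *If $\theta>T(\beta)$, then $PE_n(t_n)$ tends to the nearest neighbor error $2E\{p(X)q(X)\}$.*

(b) *With $u=T^{-1}(\theta)$, we have $|F^{t_n}(X)-f^u(X)|\le\log(u_+/u_-)+o_p(1)$. For fixed $\theta$, $\log(u_+/u_-)\to0$ as $\nu\to0$.*

(c) *Fix $\theta$ with $T(k)<\theta<T(k-1)$, where $k\ge1$ is an integer and $T(0)=\infty$. For all sufficiently small $\nu$,*
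$$R^\pm(\theta)=E\{|2p(X)-1|\,a^\pm(p(X),k-\tfrac12)\}.$$

**THEOREM 2 (Onset of overfitting).** *Assume* (Ia)–(II), *put $A=E\sigma(p(X))\cdot E\{1/\sigma(p(X))\}$ and let $\theta\to0$. Then*
$$T^{-1}(\theta)\sim\Big(\frac{\pi^2A}{8\theta}\Big)^{1/4}.$$

(a) *If $F_{\min}=\operatorname{ess\,inf}|F_{\rm B}(X)|>0$, then $\log R^\pm(\theta)\sim-2F_{\min}u_\mp$.*

(b) *If $F_{\rm B}(X)$ has a bounded density that is continuous at 0, with value $d_0>0$ there, then $R^\pm(\theta)\sim\pi^2d_0/(12u_\mp^2)$.*

**REMARKS.**

1. The probabilities $a^\pm$ are explicit. By Preparatory Lemma 1, $Y(p,u)$ has the sign of $w+z_0+w'-u$. The three variables are independent, and $w,w'$ have the stationary law of a simple random walk that steps up with probability $p$ and is confined to $[0,u]$. Let $\rho=q/p<1$ and $k-1<u<k$. The balance equations give this law masses proportional to $\rho^j-\rho^k$ at $u-j$ and $\rho^k-\rho^{2k-j}$ at $j$, for $0\le j<k$.

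2. For $p\equiv3/4$ the Bayes error is $0.25$. On the stairs $k=3,2,1$ of Corollary 2(c), the limit points of the prediction error lie in $[0.277,0.288]$, $[0.307,0.328]$ and $\{0.375\}$. These sets are disjoint, so in the limit of small learning rates the error jumps at $T(2)$ and $T(1)$.

3. Theorem 2 quantifies resistance to overfitting. For unmodified AdaBoost with stumps, constant $p>1/2$ and small $\tau$, the limit points of the excess error after $\tau n^2$ rounds lie between $\rho^{2.11\tau^{-1/4}}$ and $\rho^{0.37\tau^{-1/4}}$. In case (b) they are of order $\sqrt\tau$. In both statements $n\to\infty$ first.

4. The gap between $R^-$ and $R^+$ has two sources. For fixed $\nu$ we locate the penalty only within $J$. Also, $Y(p,u)$ can have an atom at zero, where we do not determine the sign of the AdaBoost fit. We make no claim for $\nu D\ge2$ or for several predictors.

### 2.1. Some preparatory lemmas

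The optimality conditions for $f=f^u$ [Dümbgen and Kovac (2009), Lemma 2.2] say that the numbers $y_j=u/2+\sum_{i\le j}r_i(f)$ satisfy
$$y_0=y_n=\frac u2,\qquad 0\le y_j\le u,\qquad y_j=0\ \text{ if }f_{j+1}>f_j,\qquad y_j=u\ \text{ if }f_{j+1}<f_j.\tag{1}$$
Write $r_I=\sum_{i\in I}r_i$ for an index interval $I$. A *peak* (*valley*) is a maximal interval of constancy whose two neighbors exist and are both lower (higher). By (1), $|r_I(f)|\le u$ for every $I$, while $r_I(f)=u$ on a peak and $r_I(f)=-u$ on a valley.

Given a level $\lambda$, put $\xi_j=\xi_j(\lambda)=z_je^{-z_j\lambda}$. With $[\cdot]$ denoting projection onto $[0,u]$, define
$$w_0=w'_{n+1}=u/2,\qquad w_j=[w_{j-1}+\xi_j],\qquad w'_j=[w'_{j+1}+\xi_j].$$
Recursions of this type are familiar from the random field Ising chain at zero temperature [Derrida, Vannimenus and Pomeau (1978)].

**PREPARATORY LEMMA 1.** *Suppose both labels occur, and let $N_i$ be the length of the run of equal labels containing $i$.*

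(a) *$f_i^u-\lambda$ has the same sign ($-$, $0$ or $+$) as $\Phi_i=w_{i-1}+\xi_i+w'_{i+1}-u$.*

(b) *$|f_i^u-f_i^{u'}|\le|\log(u/u')|$.*

(c) *$\exp|f_i^u|\le\max(u,2N_i/u)$.*

PROOF. (a) We show by induction that
$$f_j\ge\lambda\quad\Longrightarrow\quad w_{j-1}\ge y_{j-1}\ \text{ and }\ w_j\ge y_j.\tag2$$
The first inequality is an equality if $j=1$. It follows from the induction hypothesis if $f_{j-1}\ge\lambda$, and from $y_{j-1}=0$ otherwise. The second follows from the first, since $\xi_j\ge r_j(f)$. Reversing the indices gives $w'_{j+1}\ge u-y_j$. Thus $f_i\ge\lambda$ implies $\Phi_i\ge\xi_i-r_i(f)$. If $f_i\le\lambda$, all these inequalities are reversed. Since $\xi_i-r_i(f)$ has the sign of $f_i-\lambda$, (a) follows.

(b) $\Phi_i$ is nondecreasing in each $\xi_j$ and homogeneous of degree one in $(\xi,u)$. For $k=u'/u$ we have $\xi_j(\lambda-|\log k|)\ge k\xi_j(\lambda)$. By (a), $f_i^u\ge\lambda$ implies $f_i^{u'}\ge\lambda-|\log k|$. Now exchange $u$ and $u'$.

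(c) Let $f_i>\lambda\ge\log u$, and let $I$ be the maximal interval around $i$ on which $f>\lambda$. Since $|r_j(f)|\le u$, all labels in $I$ are positive. So $I$ is not the whole sample, and (1) gives $u/2\le r_I(f)\le N_ie^{-\lambda}$. The bound on $-f_i$ is symmetric. □

For an interval $B\subset[0,1]$ of positive probability, we also write $B$ for the indices of the design points in it. Let $W_B$ and $V_B$ be the parts of $W$ and $V$ that involve only these indices. Put
$$\ell_B(u)=\int_B\ell(p(x),u)\,dP_X,\qquad v_B(u)=\int_Bv(p(x),u)\,dP_X.$$

The nearest neighbor cell of a design point has probability at most the sum of two uniform spacings. The squared cell probabilities therefore have a sum with expectation $O(1/n)$. By the Cauchy–Schwarz inequality, uniformly over index sets $I$,
$$P_X(\text{union of the cells indexed by }I)\le O_p(1)\sqrt{|I|/n}.\tag3$$

**PREPARATORY LEMMA 2.** *The stationary string exists, and $\ell(p,u)$ and $v(p,u)$ are continuous. Let $\varphi(x,y)$ be bounded, continuous and uniformly Lipschitz in $y$. Uniformly for $u$ in compact subsets of $(0,\infty)$, in probability,*
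$$\frac{W_B(f^u)}n\to\ell_B(u),\qquad\frac{V_B(f^u)}n\to v_B(u),\qquad\int_B\varphi(x,f^u(x))\,dP_X\to\int_BE\varphi(x,Y(p(x),u))\,dP_X.$$

PROOF. Fix $u$. If $|\lambda|\le M$, a run of $\lceil ue^M\rceil$ equal labels drives either walk to a barrier, whatever its starting point. By Preparatory Lemma 1(a) and (c), $f_i^u$ is therefore determined by the labels up to a sufficiently long run on each side of $i$. The required length depends only on $u$ and $N_i$. For i.i.d. labels, each coordinate of the string on $\{-k,\dots,k\}$ is thus eventually constant, and the limit is stationary.

Now condition on the design. The labels are independent, with parameters in $[\eta,1-\eta]$. Hence $f_i^u$ agrees with the value computed from $z_{i-k},\dots,z_{i+k}$ alone, except with a probability that tends to 0 as $k\to\infty$, uniformly in $i$ and $n$. Each moment of $\exp|f_i^u|$ is bounded uniformly, because $N_i$ has geometric tails. It therefore suffices to treat functions of finitely many neighboring labels.

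For constant $p$, the mean of such a function is a polynomial in $p$. This gives continuity in $p$ after passing to the uniform limit. For any $\delta>0$, all but $O(k/\delta)$ of the neighborhoods have diameter at most $\delta$, so $p$ is nearly constant on them. The terms have a finite range of dependence. Their weights, either $1/n$ or the cell probabilities, tend uniformly to zero, and the weighted design points converge weakly to $P_X$. Chebyshev's inequality gives the three limits. Continuity and uniformity in $u$ follow from Preparatory Lemma 1(b). □

The same proof applies to averages of any continuous function, of at most exponential growth, of $z_i$ and finitely many values $f_i^u$. We use this for constant $p$ without further comment.

**PREPARATORY LEMMA 3.** *The functions $v(p,\cdot)$, $v_B$ and $T$ are continuous, strictly decreasing bijections of $(0,\infty)$. The function $g$ is nonincreasing, $0<g(u)\le\min(1,1/u)$, and*
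$$\ell_B(u)+uv_B(u)=\ell_B(\infty)-\int_u^\infty v_B(y)\,dy.\tag4$$

PROOF. First let $p$ be constant. Optimality gives $\ell(u)+uv(u)\le\ell(u')+uv(u')$. Hence $\ell(u)+uv(u)$ is concave with derivative $v(u)$. Its limit at infinity is $\sigma(p)$ by Lemma 6 below, whose proof uses only Preparatory Lemmas 1 and 2. This gives (4) and $v(\infty)=0$. Since $|r_i(f^u)|\le u$, we have $z_if_i^u\ge\log(1/u)$, and so $v(0+)=\infty$.

Suppose that $v(u)=v(u')$. Then $\ell(u)=\ell(u')$. Comparing $f^u$ with $(f^u+f^{u'})/2$ and using strict convexity shows that the two stationary strings coincide almost surely. Long runs of either label force a stationary string to take arbitrarily large values of either sign, so it has a peak. Therefore $u=\max_I|r_I|=u'$.

Integration over $B$ gives the claims for $v_B$. The bounds on $g$ follow from $|r_i|\le u$ and $\ell\le1$. Its monotonicity follows from Preparatory Lemma 1(b). The claim for $T$ is now immediate. □

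### 2.2. Plan of the proof

Section 3 reduces Theorem 1 to two propositions, which are proved in Section 4. The secondary lemmas used along the way are proved in Section 5. Section 6 treats large penalties and proves Theorem 2 and the corollaries.

## 3. Reduction to a blockwise statement

Put $b=1-\nu/2$, so that $b\ge\beta$. The positive constants $c$ and $C$ depend only on the distribution, $\nu$, $D$ and an upper bound for $t_n/n^2$. We need the following secondary lemmas.

**LEMMA 1.** *For every $s$,*
$$\max_i|r_i^s|\le\Delta_s,\qquad\langle r^{s+1},h_s\rangle\le(1-\nu)\Delta_s,\qquad W_s-W_{s+1}\ge\nu b\,\Delta_s^2/W_s.$$

**LEMMA 2.** *Let $t=t_n=O(n^2)$. With probability tending to 1, all $s\le t$ satisfy $W_s\ge cn$, $\Delta_s\ge c$ and $\alpha_s\le C\Delta_s/n$, and*
$$\sum_{s\le t}\Delta_s^2\le Cn^2,\qquad\sum_{s\le t}\alpha_s^2\le C,\qquad\sum_{s\le t}|\alpha_s-\nu\Delta_s/W_s|\le C.$$
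*Moreover, $W_{s_n}/n\le\ell(\infty)+o_p(1)$ for every sequence $s_n\to\infty$.*

**LEMMA 3.** *Fix $B$ and $\varepsilon,K>0$. With probability tending to 1, the following holds for all $u\in(0,K]$ and $F\in\mathbb R^n$. If $V_B(F)\le nv_B(u)$, then $B$ contains $D$ disjoint index intervals $I$ with $|r_I(F)|\ge u-\varepsilon$.*

Let $\bar F$ be $F$ truncated at $\pm2\log n$. With $\psi(x)=e^{-x}-1+x$, we measure the distance from $F$ to a taut string by
$$Q_B(F,u)=\sum_{i\in B}|r_i(f^u)|\,\psi\{z_i(\bar F_i-f_i^u)\}\ge0.$$

**LEMMA 4.** *If $\|f^u\|_\infty\le2\log n$, then for every $F$,*
$$W_B(F)+uV_B(F)\ge W_B(f^u)+uV_B(f^u)+Q_B(F,u)-4u\log n-1.$$

Now let $t=t_n$ be as in Theorem 1. Given $\varepsilon\in(0,1)$, put $K=1/\varepsilon$ and $m=\lceil\varepsilon^{-5}\rceil$. Divide $[0,1]$ into $m$ intervals of equal probability, called *blocks*. Let $d_B(h)$ count the indices $i\in B$ with $h_i\ne h_{i+1}$. With $v_B^{-1}(0)=\infty$, define
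$$M_B(s)=\frac1n\sum_{j<s}\alpha_jd_B(h_j),\qquad u_B(s)=\min\{K,v_B^{-1}(M_B(s))\},$$
$$U_s=\max_Bu_B(s),\qquad\kappa_s=\sum_Bd_B(h_s)u_B(s),\qquad\Gamma_B(M)=\int_0^K\min\{M,v_B(y)\}\,dy.$$
Thus $nM_B(s)$ is the variation spent in $B$, and $u_B(s)$ is the penalty at which a taut string would spend as much, capped at $K$. Note that $u_B(s)$ is nonincreasing in $s$ and that
$$V_B(F^s)\le nM_B(s)\le nv_B(u_B(s)).\tag5$$

Under the bounds of Lemma 2, $\sum_BM_B(t)\le C$. So for fixed $\varepsilon$ there is a nonrandom compact interval $I_\varepsilon\subset(0,\infty)$ that contains $J$ and every $u_B(s)$ with $s\le t$. We will use the test functions
$$\varphi_k^-(x,y)=|2p(x)-1|\min\{1,k((1-2p(x))y)_+\},$$
$$\varphi_k^+(x,y)=|2p(x)-1|\,\big(1-\min\{1,k((2p(x)-1)y)_+\}\big).$$
Let $\mathcal E_n$ be the event on which the following three statements hold.

(E1) The bounds of Lemma 2 hold, the cost $W_n$ after $n$ rounds is at most $n\{\ell(\infty)+\varepsilon\}$, and each block has at most $2n/m$ points.

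(E2) For all blocks and all $u\in I_\varepsilon$, the errors in Preparatory Lemma 2 for $W_B$, $V_B$ and $\varphi_k^\pm$, $k\le K$, are at most $\varepsilon^2/m$. Also $\|f^u\|_\infty\le2\log n$.

(E3) The conclusion of Lemma 3 holds for every block.

For fixed $\varepsilon$, $P(\mathcal E_n)\to1$. We may therefore choose $\varepsilon=\varepsilon_n\to0$ so slowly that $\varepsilon_n\ge1/\log n$ and still $P(\mathcal E_n)\to1$. In the next two propositions and their proofs, all $o(\cdot)$ terms are uniform on $\mathcal E_n$.

**PROPOSITION 1 (Balance of the cost).** *On $\mathcal E_n$:*

(i) *Uniformly for $n\le s\le t$, $\ W_s/n=\ell(\infty)-\sum_B\Gamma_B(M_B(s))+o(1)$.*

(ii) *$\sum_BQ_B(F^t,u_B(t))=o(n)$.*

(iii) *For some $\delta_n\to0$, all but $o(n^2)$ of the rounds $s<t$ are* balanced, *meaning that $s\ge n$, $\Delta_s\le\varepsilon^{-2}$ and $|\kappa_s-b\Delta_s|\le\delta_n$.*

**PROPOSITION 2 (Location of the penalties).** *On $\mathcal E_n$, for each $\delta>0$, all but $o(m)$ blocks satisfy $u_--\delta\le u_B(t)\le u_++\delta$.*

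PROOF OF THEOREM 1. On each block, let $u_n$ be the point of $J$ nearest to $u_B(t)$. Fix $k$ and $\delta\in(0,1)$. Consider the indices $i$ with $N_i\le k$ that lie in blocks with $u_B(t)\in[u_-/2,2u_+]$. At these indices $|f_i^{u_B(t)}|$ is bounded, by Preparatory Lemma 1(c). For large $n$, each of them with $|F_i^t-f_i^{u_B(t)}|>\delta$ contributes at least a fixed positive amount to the sum in Proposition 1(ii). So there are only $o(n)$ such indices.

The other blocks contain $o(n)$ points, by Proposition 2. The expected fraction of indices with $N_i>k$ tends to 0 as $k\to\infty$. Part (a) now follows from (3), Proposition 2 and Preparatory Lemma 1(b).

The excess error $PE_n(t)-L^*$ lies between $E\varphi_k^-(X,F^t(X))$ and $E\varphi_k^+(X,F^t(X))$. By (a) and (E2), the first quantity is at least
$$\int\min_{u\in J}E\varphi_k^-(x,Y(p(x),u))\,dP_X-o(1).$$
As $k\to\infty$, the functions being minimized, which are continuous in $u$, increase to $|2p(x)-1|a^-(p(x),u)$. Since $J$ is compact, their minima increase to the minimum of the limit. This proves the lower bound in (b). The upper bound follows in the same way from the decreasing sequence $\varphi_k^+$. □

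## 4. Proof of the propositions

The next lemma links consecutive rounds. Its second inequality holds because the tree just used, with its signs reversed and its splits moved slightly, is a good candidate in the next round.

**LEMMA 5.** *On $\mathcal E_n$, every $s<t$ satisfies $\Delta_s\ge D(U_s-\varepsilon)$. If also $\Delta_s\le\varepsilon^{-2}$, then for a constant $C_1$,*
$$\zeta_s:=\tfrac12\{(1-\nu)\Delta_s+\Delta_{s+1}\}-\kappa_s+C_1\varepsilon\ge0.$$

PROOF OF PROPOSITION 1. Fix $n\le s\le t$, and let $G$ be the set of $j$ with $n\le j\le s-2$ and $\Delta_j\le\varepsilon^{-2}$. By Lemma 2, the rounds $j<s$ outside $G$ number $o(n^2)$, and their steps $\alpha_j$ sum to at most $C(\sqrt n+\varepsilon^2n)$.

The function $\Gamma_B$ is concave, with derivative $u_B(j)$ at $M_B(j)$. Since $\kappa_j\le D/\varepsilon$, it follows that
$$n\sum_B\Gamma_B(M_B(s))\le\sum_{j<s}\alpha_j\kappa_j\le\sum_{j\in G}\frac{\nu\Delta_j}{W_j}\kappa_j+o(n).\tag6$$

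Write $b=(1-\nu)/2+1/4+1/4$. Lemma 1 and the monotonicity of $W_j$ give
$$
\begin{aligned}
W_n-W_s&\ge\sum_{j\in G}\frac\nu{W_j}\Big\{\frac{1-\nu}2\Delta_j^2+\frac{\Delta_j^2+\Delta_{j+1}^2}4\Big\}\\
&=\sum_{j\in G}\frac\nu{W_j}\Big\{\Delta_j(\kappa_j+\zeta_j-C_1\varepsilon)+\frac{(\Delta_{j+1}-\Delta_j)^2}4\Big\}.
\end{aligned}
$$
The terms in $C_1\varepsilon$ total $o(n)$, because $\sum\nu\Delta_j/W_j\le\sum\alpha_j\le Cn$. Using (6) and (E1), we obtain
$$W_s\le n\ell(\infty)-n\sum_B\Gamma_B(M_B(s))-S+o(n),\tag7$$
where, by Lemma 5,
$$S=\sum_{j\in G}\frac\nu{W_j}\Big\{\Delta_j\zeta_j+\frac{(\Delta_{j+1}-\Delta_j)^2}4\Big\}\ge0.$$

For the opposite bound, take $u=u_B(s)$. The definition of $u_B(s)$ gives $\Gamma_B(M_B(s))=uM_B(s)+\int_u^Kv_B$. Hence, by (4),
$$\ell_B(u)+uv_B(u)-uM_B(s)=\ell_B(\infty)-\Gamma_B(M_B(s))-\int_K^\infty v_B.$$
Apply Lemma 4 in each block, together with (5) and (E2). The errors total at most $n(1+K)\varepsilon^2+m(4K\log n+1)=o(n)$, and $\int_K^\infty v\to0$. Thus
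$$W_s\ge n\ell(\infty)-n\sum_B\Gamma_B(M_B(s))+\sum_BQ_B(F^s,u_B(s))-o(n).\tag8$$

Comparison of (7) and (8) proves (i) and (ii), and shows that $S=o(n)$. Take $s=t$. Since $W_j\le n$ and $\Delta_j\ge c$,
$$\sum_{j\in G}\{\zeta_j+(\Delta_{j+1}-\Delta_j)^2\}=o(n^2).$$
Now (iii) follows from Markov's inequality and the identity
$$\kappa_j-b\Delta_j=\tfrac12(\Delta_{j+1}-\Delta_j)-\zeta_j+C_1\varepsilon.\qquad\square$$

PROOF OF PROPOSITION 2. By Lemma 2 and the Cauchy–Schwarz inequality, the steps of the unbalanced rounds sum to $o(n)$.

*Step 1: the penalties are comparable.* In a balanced round, $b\Delta_s-o(1)\le\kappa_s\le DU_s$, so $U_s$ is bounded away from zero. With Lemma 5 this gives
$$\{1-o(1)\}DU_s\le\Delta_s\le\{1+o(1)\}DU_s/b.\tag9$$
Consequently,
$$\kappa_s\ge\{bD-o(1)\}U_s=\{D-1+\beta-o(1)\}U_s.$$
Each split contributes at most $U_s$ to $\kappa_s$. Since $\beta>0$, the tree $h_s$ has exactly $D$ splits. Moreover, for a nonrandom sequence $\beta_n\to\beta$, every block with $d_B(h_s)>0$ satisfies
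$$\beta_nU_s\le u_B(s)\le U_s.\tag{10}$$

For any $s\le t$, let $\tilde M_B(s)$ be the point of $[v_B(U_s),v_B(\beta_nU_s)]$ nearest to $M_B(s)$. We claim that, uniformly in $s$,
$$\sum_B|M_B(s)-\tilde M_B(s)|=o(1).\tag{11}$$
On one side, $M_B(s)\ge v_B(U_s)-v_B(K)$, and $v(K)\to0$. On the other, by (10), a balanced round $j<s$ can increase $M_B$ only if
$$M_B(j)\le v_B(\beta_nU_j)\le v_B(\beta_nU_s).$$
It then adds at most $C/n$. The total excess is therefore at most $Cm/n$ plus the contribution of the unbalanced rounds, which is $o(1)$. This proves (11).

*Step 2: the cost.* For every $k>0$,
$$|\Gamma_B(M)-\Gamma_B(M')|\le k|M-M'|+\int_k^\infty v_B.$$
By (11), we may thus replace $M_B$ by $\tilde M_B$ in Proposition 1(i). By (4), $\sum_B\Gamma_B(v_B(u))=\ell(\infty)-\ell(u)-\int_K^\infty v$ for $u\le K$. Hence, for $n\le s\le t$,
$$\ell(\beta_nU_s)-o(1)\le W_s/n\le\ell(U_s)+o(1).$$
Combine this with (9), (10), $b\ge\beta$ and the monotonicity of $g$. In a balanced round, every block with $d_B(h_s)>0$ satisfies
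$$\beta^2g(u_B(s))-o(1)\le\frac{DW_s}{n\Delta_s}\le g(u_B(s))+o(1).\tag{12}$$

*Step 3: the time.* In a balanced round $\Delta_s/W_s=o(1)$, so $\alpha_sW_s/\Delta_s=\nu+o(1)$. Multiply (12) by $\alpha_sd_B(h_s)/n$, and sum over blocks and balanced rounds. The middle term becomes $\nu D^2t/n^2+o(1)$. Since $g\le1$, the unbalanced rounds can be restored on the two sides at a cost $o(1)$. We get
$$\beta^2\Sigma-o(1)\le\theta\le\Sigma+o(1),\qquad\Sigma=\sum_B\sum_{s<t}g(u_B(s))\{M_B(s+1)-M_B(s)\}.$$

Each inner sum is a Riemann sum, of mesh at most $C/n$, for a monotone function with values in $[0,1]$. Removing the cap at $K$ changes that function by at most $g(K)\le\varepsilon$. With (11), this yields
$$\Sigma=\sum_B\int_0^{\tilde M_B(t)}g(v_B^{-1}(x))\,dx+o(1).$$
By a change of variables, $\sum_B\int_0^{v_B(u)}g(v_B^{-1}(x))\,dx=T(u)$. Therefore
$$\beta^2T(U_t)-o(1)\le\theta\le T(\beta_nU_t)+o(1).$$
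It follows that $U_t\le u_++o(1)$ and $\beta_nU_t\ge u_--o(1)$.

The upper bound in the proposition now holds for all blocks. For $\delta<u_-$ and large $n$, a block with $u_B(t)<u_--\delta$ contributes at least
$$v_B(u_--\delta)-v_B(u_--\delta/2)$$
to (11) at $s=t$. This is at least $c(\delta)/m$, because $v(p,u)$ is strictly decreasing in $u$ and continuous in $p\in[\eta,1-\eta]$. So there are $o(m)$ such blocks. □

## 5. Proof of secondary lemmas

PROOF OF LEMMA 1. The class $H$ is closed under negation and contains two vectors that differ only at $i$. This gives the first inequality. With $a=\operatorname{artanh}(\Delta_s/W_s)$, direct computation gives
$$\langle r^{s+1},h_s\rangle=W_s\frac{\sinh((1-\nu)a)}{\cosh a},\qquad W_{s+1}=W_s\frac{\cosh((1-\nu)a)}{\cosh a}.\tag{13}$$
The second inequality follows from $\sinh((1-\nu)a)\le(1-\nu)\sinh a$. For the third, use $\cosh((1-\nu)a)-1\le(1-\nu)^2(\cosh a-1)$ and $1-1/\cosh a\ge\frac12\tanh^2a$. □

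PROOF OF LEMMA 2. Put $a_s=\alpha_s/\nu$ and $\Lambda=\log(n/W_{t+1})$. By (13) and the convexity of $\log\cosh$,
$$\nu\sum_{s\le t}\log\cosh a_s\le\Lambda.\tag{14}$$
Since $\log\cosh a\ge c\min(a,a^2)$, we get
$$V(F^{t+1})\le D\sum_{s\le t}\alpha_s\le C(n\sqrt\Lambda+\Lambda).$$

With probability tending to 1, the labels change sign at $N\ge\eta n/2$ places. At each such place, $|r_i(F)|+|r_{i+1}(F)|\ge2\exp(-|F_{i+1}-F_i|/2)$. Jensen's inequality gives $W(F)\ge N\exp\{-V(F)/N\}$ for every $F$. Hence $\Lambda\le C(1+\sqrt\Lambda+\Lambda/n)$, so $\Lambda\le C$ for large $n$.

It follows that $W_s\ge cn$, and $\Delta_s\ge W_s/n\ge c$ by Lemma 1. By (14), $\sum a_s^2\le C$. The remaining bounds follow from $\Delta_s/W_s=\tanh a_s$.

For the last assertion we use a standard comparison argument [cf. Mukherjee, Rudin and Schapire (2013)]. We may assume $s_n\le n$ and apply the bounds above with $t=n$. Given $\delta>0$, choose a step function $F^*$ with $Ee^{-ZF^*(X)}<\ell(\infty)+\delta$. It is a linear combination of stumps; let $A_0$ be the sum of the absolute coefficients. Evaluate $F^*$ on the sample. By convexity,
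$$W_s-W(F^*)\le\langle r^s,F^*-F^s\rangle\le\Delta_s(A_0+C\sqrt s).$$
If $W_{s_n}>W(F^*)+\delta n$, then $\Delta_s/n\ge\delta/(A_0+C\sqrt s)$ for all $s\le s_n$. For large $n$ this contradicts $\sum\Delta_s^2\le Cn^2$. The law of large numbers for $W(F^*)$ completes the proof. □

PROOF OF LEMMA 3. The argument adapts the extremal property of taut strings in Dümbgen and Kovac (2009), Theorem 3.2. If $u\le\varepsilon$, any $D$ singletons will do. Otherwise choose a multiple $u'$ of $\varepsilon/2$ in $[u-\varepsilon,u-\varepsilon/2]$ and put $f=f^{u'}$. Only finitely many values of $u'$ arise.

List the peaks and valleys of $f$ that lie in $B$ together with their two neighbors. They alternate, and $f$ is monotone between consecutive ones and on the two end pieces of $B$. Call one of them exceptional if $|r_I(F)|\ge u'$, and suppose that fewer than $D$ are exceptional.

On any other peak $r_I(F)<r_I(f)$, so $F_i>f_i$ for some $i\in I$. Likewise, $F_i<f_i$ somewhere on any other valley. Between the points so chosen in two consecutive nonexceptional extrema, $F$ varies at least as much as $f$. This accounts for all but at most $2D$ monotone pieces of $f$. Therefore
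$$V_B(F)\ge V_B(f)-2D\|f\|_\infty=nv_B(u')-o_p(n).$$
With probability tending to 1, the right side exceeds $nv_B(u'+\varepsilon/2)\ge nv_B(u)$ for every possible $u'$. This contradicts the hypothesis on $F$. □

PROOF OF LEMMA 4. Truncation does not increase $V_B$, and it increases $W_B$ by at most $1/n$. With $f=f^u$,
$$W_B(\bar F)=W_B(f)-\sum_{i\in B}r_i(f)(\bar F_i-f_i)+Q_B(F,u).$$
Write $r_i(f)=(y_i-u/2)-(y_{i-1}-u/2)$ and sum by parts. By (1), the interior terms of the sum total at most $u\{V_B(\bar F)-V_B(f)\}$. Each of the two boundary terms is at most $2u\log n$. □

PROOF OF LEMMA 5. Take disjoint index intervals $I_1<\dots<I_d$, where $d\le D$. Assign alternating signs to the $d+1$ complementary stretches, some of which may be empty, starting with the first coordinate of $h_s$. Complete this assignment to two vectors $h^\pm$ by giving $I_j$ the value $\pm\operatorname{sgn}r^s_{I_j}$, with $\operatorname{sgn}0=1$. Both vectors lie in $H$, and
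$$\langle r^s,h^+-h^-\rangle=2\sum_j|r^s_{I_j}|.\tag{15}$$
The left side is at most $2\Delta_s$. By (5) and (E3), a block attaining $U_s$ contains $D$ disjoint intervals with $|r_I^s|\ge U_s-\varepsilon$. This proves the first claim.

For the second, take $d_B(h_s)$ of the intervals supplied by (E3) in each block $B$. The optimality of $h_s$ and (15) give
$$\langle r^s,h_s-h^-\rangle\ge2\kappa_s-2D\varepsilon.$$
The vectors $h_s$ and $h^-$ agree on every block with $d_B(h_s)=0$, so they differ in at most $2Dn/m$ coordinates. By Lemmas 1 and 2,
$$|r_i^{s+1}-r_i^s|\le(e^{\alpha_s}-1)\Delta_s\le C\Delta_s^2/n.$$
Replacing $r^s$ by $r^{s+1}$ therefore changes the inner product by at most $C\Delta_s^2/m\le C\varepsilon$. Using Lemma 1 again,
$$\Delta_{s+1}\ge\langle r^{s+1},-h^-\rangle=\langle r^{s+1},h_s-h^-\rangle-\langle r^{s+1},h_s\rangle\ge2\kappa_s-C\varepsilon-(1-\nu)\Delta_s.\qquad\square$$

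## 6. Lemmas on large penalties and remaining proofs

The next two lemmas are counterparts, for binary labels and exponential cost, of results on the energy and slope of the Brownian taut string [Lifshits and Setterqvist (2015) and Lifshits and Podchishchailov (2024)]. We prove them directly.

**LEMMA 6.** *Let $\Pi(p,u)=\sigma(p)-\ell(p,u)-uv(p,u)$. Then $0\le\Pi(p,u)\le C/u^2$ uniformly for $p\in[\eta,1-\eta]$. As $u\to\infty$,*
$$u^2\Pi(p,u)\to\frac{\pi^2}{12\sigma(p)},\qquad Y(p,u)\to\lambda_0:=\tfrac12\log(p/q)\ \text{ in probability}.$$

PROOF. Take i.i.d. labels with parameter $p$, and write $r_i=r_i(f^u)$. By (1), $\sum_ir_i(f_i^u-\lambda_0)=uV(f^u)$. Dividing by $n$ and passing to the stationary string gives
$$\Pi(p,u)=E\int_{\lambda_0}^{f_0}\{\xi_0(\lambda)-r_0\}\,d\lambda=\int_{\lambda_0}^\infty E(\xi_0(\lambda)-r_0)_+\,d\lambda+\int_{-\infty}^{\lambda_0}E(r_0-\xi_0(\lambda))_+\,d\lambda.\tag{16}$$
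By exchanging the two labels, it suffices to treat the integral over $\lambda>\lambda_0$.

Let $O_j^+=(w_{j-1}+\xi_j-u)_+$ and $O_j^-=(-w_{j-1}-\xi_j)_+$ be the overflows at the two barriers. By (2) and its reverse,
$$(w_j-y_j)_+-(w_{j-1}-y_{j-1})_+=(\xi_j-r_j)_+-O_j^+.$$
The left side telescopes. Hence $E(\xi_0-r_0)_+=EO^+$, the mean overflow of the stationary walk.

Put $\mu=-E\xi_0=\sigma(p)\sinh(\lambda-\lambda_0)$, and let $\gamma>0$ solve $Ee^{\gamma\xi_0}=1$. Stationarity of $w$ and of $e^{\gamma w}$ gives
$$EO^--EO^+=\mu,\qquad e^{\gamma u}E(e^{\gamma O^+}-1)=E(1-e^{-\gamma O^-}).$$
Since $O^\pm\le e^{|\lambda|}$, these equations imply
$$\frac\mu{\exp\{\gamma(u+2e^{|\lambda|})\}-1}\le EO^+\le\frac\mu{e^{\gamma u}-1}.$$

As $\lambda\downarrow\lambda_0$ we have $E\xi_0^2\to1$, and so $\gamma\sim2\mu$. We also have $\gamma\ge c\mu$ uniformly in $\lambda$ and $p$. For $\lambda\le\lambda_0+1$, this follows from Hoeffding's lemma, which gives $\gamma\ge2\mu/\cosh^2\lambda$. For larger $\lambda$, note that $\gamma e^{-\lambda}$ is the positive root $x$ of $pe^x+q\exp(-xe^{2\lambda})=1$. This root increases with $\lambda$, while $\mu\le e^\lambda$.

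Now substitute $x=u\mu$, so that $d\lambda=dx/\{u\sigma(p)\cosh(\lambda-\lambda_0)\}$. We obtain the uniform bound and, by dominated convergence,
$$u^2\int_{\lambda_0}^\infty EO^+\,d\lambda\to\frac1{\sigma(p)}\int_0^\infty\frac{x\,dx}{e^{2x}-1}=\frac{\pi^2}{24\sigma(p)}.$$
Finally, the random integral in (16) is bounded away from zero when $|f_0-\lambda_0|\ge\delta$. This gives the convergence in probability. □

**LEMMA 7.** *Let $p\ne1/2$, $\rho=\min(p/q,q/p)$ and $u\ge2$. Then*
$$(1-\rho)^2\rho^{u+2}\le a^-(p,u)\le a^+(p,u)\le\{1+u(1-\rho)\}\rho^{u-1}.$$
*If $u\to\infty$ and $u\log(1/\rho)\to x>0$, then both $a^\pm(p,u)$ converge to the decreasing function*
$$a(x)=-\frac d{dx}\,\frac x{e^x-1}.$$

PROOF. Assume $p>1/2$. By Preparatory Lemma 1(a), $Y(p,u)<0$ exactly when $(u-w)+(u-w')>u+z_0$, and similarly with weak inequalities. The variable $u-w$ is the stationary walk with steps $-z_j$ confined to $[0,u]$. A monotone coupling shows that it increases stochastically with $u$. For an integer $u=k$, it is a variable $G_k$ with $P(G_k=j)\propto\rho^j$ on $\{0,\dots,k\}$. With $k=\lfloor u\rfloor$ and independent copies, we get
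$$P(G_k+G_k'>u+1)\le a^-\le a^+\le P(G_{k+1}+G_{k+1}'\ge u-1).$$
For the stated lower bound, use the event $\{G_k=k,\ G_k'=2\}$. For the upper bound, use untruncated geometric variables, whose sum is at least $j$ with probability $\{1+j(1-\rho)\}\rho^j$.

In the limiting regime, $G_k/u$ and $G_{k+1}/u$ converge to the law on $[0,1]$ with density proportional to $e^{-xy}$. This law decreases stochastically in $x$. Two independent copies have a sum above 1 with probability $(xe^x-e^x+1)/(e^x-1)^2=a(x)$. □

PROOF OF THEOREM 2. Write $\sigma=\sigma(p(X))$. By (4) and Lemma 6,
$$\int_u^\infty v(y)\,dy\sim\frac{\pi^2E(1/\sigma)}{12u^2}.$$
Since $v$ is monotone, $v(u)\sim\pi^2E(1/\sigma)/(6u^3)$. Also $\ell(u)\to E\sigma$. Integration by parts gives $T(u)\sim\pi^2A/(8u^4)$, which is the first assertion. In particular, $u_\pm\to\infty$ and $u_-/u_+\to\beta^{5/2}$.

We have $\rho=e^{-2|F_{\rm B}|}$ and $|2p-1|=\tanh|F_{\rm B}|$. Part (a) follows from the bounds in Lemma 7, because $u^{-1}\log Ee^{-2u|F_{\rm B}(X)|}\to-2F_{\min}$.

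For (b), substitute $F_{\rm B}=x/(2u_+)$ in the integral defining $R^-$. By Lemma 7, the minimum over $J$ tends to $a(|x|)$ and is at most $(1+|x|)e^{-c|x|}$. Dominated convergence gives
$$u_+^2R^-(\theta)\to\frac{d_0}2\int_0^\infty xa(x)\,dx=\frac{d_0}2\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2d_0}{12}.$$
The same argument with $u_-$ treats $R^+$. □

PROOF OF COROLLARY 1. Let $t_n=o(n^2)$. By Lemma 2, $V(F^{t_n})=o_p(n)$ and $W_{t_n}\le n\ell(\infty)+o_p(n)$. Fix $u$ and apply Lemma 4 with $B=[0,1]$. Together with (4) and Lemma 6, this gives
$$Q_B(F^{t_n},u)/n\le C/u^2+o_p(1).$$
Let $n\to\infty$ and then $u\to\infty$. By Preparatory Lemma 2 and Lemma 6, $f^u(X)\to F_{\rm B}(X)$ in probability. For each $\delta>0$, the bound on $Q_B$ shows that the indices with $|f_i^u|\le\|F_{\rm B}\|_\infty+1$ and $|F_i^{t_n}-f_i^u|>\delta$ form a vanishing fraction. By (3), $F^{t_n}(X)\to F_{\rm B}(X)$ in probability, and consistency follows.

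Otherwise, pass to a subsequence along which $t_n/n^2$ has a limit in $(0,\infty]$. Suppose first that the limit is finite. For $p\neq1/2$, a run of $2\lceil u_+\rceil+1$ minority labels centered at 0 gives $Y(p,u)$ the minority sign for all $u\in J$. Hence $R^-(\theta)>0$, and Theorem 1 rules out consistency.

If the limit is infinite, Lemma 1 gives $\Delta_s/W_s\ge1/n$, and so $W_{t_n}/n\le\exp(-\nu bt_n/n^2)\to0$. The training error then tends to zero. By (3), the prediction agrees with the nearest neighbor rule with probability tending to 1. The error of that rule tends to $2E\{p(X)q(X)\}$ [Cover and Hart (1967)], which exceeds $L^*$. □

PROOF OF COROLLARY 2. (a) If $\theta>T(\beta)$, then $u_+<1$. For $u<1$ we have $z_0f_0\ge\log(1/u)>0$, so $a^\pm(p,u)=\min(p,q)$ when $p\ne1/2$. Both bounds in Theorem 1(b) then equal $2E\{p(X)q(X)\}$.

(b) The interval $J$ contains $T^{-1}(\theta)$ and shrinks to this point as $\nu\to0$. Apply Theorem 1(a) and Preparatory Lemma 1(b).

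(c) For small $\nu$ we have $J\subset(k-1,k)$. For $u$ in this interval, the stationary walk at level 0 lives on the states $j$ and $u-j$, $0\le j<k$, and its transitions do not depend on $u$. The quantity $w+z_0+w'-u$ is an integer plus one of $-u$, $0$ and $u$, so its sign does not depend on $u$ either. Thus $a^\pm(p,\cdot)$ is constant on $(k-1,k)$. □

## REFERENCES

BARTLETT, P. L. and TRASKIN, M. (2007). AdaBoost is consistent. *J. Mach. Learn. Res.* **8** 2347–2368.

COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

DAVIES, P. L. and KOVAC, A. (2001). Local extremes, runs, strings and multiresolution (with discussion). *Ann. Statist.* **29** 1–65.

DERRIDA, B., VANNIMENUS, J. and POMEAU, Y. (1978). Simple frustrated systems: Chains, strips and squares. *J. Phys. C* **11** 4749–4765.

DÜMBGEN, L. and KOVAC, A. (2009). Extensions of smoothing via taut strings. *Electron. J. Stat.* **3** 41–75.

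HASTIE, T., TAYLOR, J., TIBSHIRANI, R. and WALTHER, G. (2007). Forward stagewise regression and the monotone lasso. *Electron. J. Stat.* **1** 1–29.

JIANG, W. (2002). On weak base hypotheses and their implications for boosting regression and classification. *Ann. Statist.* **30** 51–73.

JIANG, W. (2004). Process consistency for AdaBoost. *Ann. Statist.* **32** 13–29.

LIANG, T. and SUR, P. (2022). A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.* **50** 1669–1695.

LIFSHITS, M. and PODCHISHCHAILOV, A. (2024). Asymptotic distribution of the derivative of the taut string accompanying Wiener process. arXiv:2411.04690.

LIFSHITS, M. and SETTERQVIST, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

MAMMEN, E. and VAN DE GEER, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

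MUKHERJEE, I., RUDIN, C. and SCHAPIRE, R. E. (2013). The rate of convergence of AdaBoost. *J. Mach. Learn. Res.* **14** 2315–2347.

ROSSET, S., ZHU, J. and HASTIE, T. (2004). Boosting as a regularized path to a maximum margin classifier. *J. Mach. Learn. Res.* **5** 941–973.

ZHANG, T. and YU, B. (2005). Boosting with early stopping: Convergence and consistency. *Ann. Statist.* **33** 1538–1579.
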